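\documentclass{article}
\usepackage[a4paper, margin=0.8in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\sbb}{\mathbf{s}}
\newcommand{\nb}{\mathbf{n}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\cb}{\mathbf{c}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator{\diag}{diag}

\title{Identifiability of Adaptive Multi-View ICA:\\ A direct proof from the likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the identifiability of Adaptive multiView ICA (AVICA), a model in which
several views mix the same independent sources after corrupting them with Gaussian
noise of unknown variances.
Its mixing matrices and noise variances are determined by the law of the data, up to
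one scaling and permutation common to all views.
The original proof rests on the Darmois--Skitovich theorem and on Cram\'er's
decomposition theorem.
We give an elementary proof that uses neither.
Subtracting the Hessians of the joint log-density at two points leaves a matrix of
rank one, which separates the sources and aligns the views at once.
The diagonal blocks of the same Hessian then give the noise variances.
No moment or smoothness condition on the sources is needed.
A few more lines recover the known extension to Gaussian sources.
\end{abstract}

\section{Introduction}
Multiview models describe several datasets as imperfect records of one hidden signal.
In a neuroimaging study, for instance, every subject supplies a record of the response
to a common stimulus, and some records are more reliable than others.
Before a fitted model can say what the response is, or which subjects to trust, it has
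to be \emph{identifiable}: the law of the data must determine its parameters.

In independent component analysis (ICA), identifiability is traditionally deduced from
characterizations of the Gaussian law \citep{kagan1973,comon1994}.
\citet{richard2021avica} take this route for their AVICA model, which has one unknown
noise variance per source and per view.
Their Proposition~1 states that the mixing matrices and all these variances are
identifiable.
The proof treats in turn the separation of each view, the alignment of the views and
the noise.
It is brief because the first stage quotes a consequence of the Darmois--Skitovich
theorem, and the other two a consequence of the theorem of \citet{cramer1936}.

In this paper, we prove that proposition from a single matrix identity, obtained by
differentiating the log-likelihood twice with respect to the data.
Hessians of log-densities are a known tool in ICA
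\citep{lin1997,theis2004,hyvarinen2023}.
What we add is the comparison of the within-view and between-view blocks of the
\emph{joint} Hessian, which settles all three stages.
Besides calculus and matrix algebra, we only use that a law is determined by its
characteristic function.
The whole proof consists of formulas~\eqref{eq:likelihood} and~\eqref{eq:hessian},
followed by appendices~\ref{app:lemma} and~\ref{app:identifiability}.

\section{Identifiability of AVICA}

\textbf{Notation} Superscripts $i,r$ index views and subscripts $j,h$ index sources.
The $j$-th canonical basis vector is $\eb_j$, and $1_{i=r}$ is $1$ if $i=r$ and $0$
otherwise.
A \emph{scale and permutation matrix} has exactly one non-zero entry in each row and
each column.
Constant random variables count as Gaussian.
A prime always refers to a second set of parameters, never to a derivative.

\subsection{Model and likelihood}
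The observation $\xb=(\xb^1,\dots,\xb^m)$ consists of $m$ views in $\RR^k$:
\begin{equation}
\label{eq:model}
\xb^i=A^i(\sbb+\nb^i),\qquad
\nb^i\sim\mathcal N(0,\Sigma^i),\qquad
\Sigma^i=\diag(\Sigma^i_1,\dots,\Sigma^i_k).
\end{equation}
The mixing matrices $A^i\in\RR^{k\times k}$ are invertible, the variances $\Sigma^i_j$
are positive, and $s_1,\dots,s_k,\nb^1,\dots,\nb^m$ are independent.
\citet{richard2021avica} also require the sources to share a density $\delta$.
We let each source have its own law, with or without a density, so the next statement
contains their Proposition~1 (the proof is in appendix~\ref{app:identifiability}).

\begin{proposition}[Identifiability of the mixing matrices and noise variances]
\label{prop:identifiability}
Let $\xb$ follow model~\eqref{eq:model} with $m\ge2$ views, parameters
$(A^i,\Sigma^i)_{i=1}^m$ and non-Gaussian sources $s_1,\dots,s_k$.
Suppose that the model with parameters $(A'^i,\Sigma'^i)_{i=1}^m$ and arbitrary
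independent sources $s'_1,\dots,s'_k$ gives $\xb$ the same law.
Then one scale and permutation matrix $P$ satisfies
\[
A'^i=A^iP\qquad\text{and}\qquad \Sigma^i=P\,\Sigma'^iP^\top
\qquad\text{for } i=1,\dots,m .
\]
\end{proposition}

Non-Gaussianity and the existence of a second view are tacit in the original statement
and are both used in its proof. The statement is false if either is dropped
(appendix~\ref{app:hypotheses}).

We start from the closed form of the likelihood, due to
\citet{richard2020,richard2021avica}, which we derive again. Set
\[
W^i=(A^i)^{-1},\qquad
K^i=\big(A^i\Sigma^i(A^i)^\top\big)^{-1},\qquad
B^i=K^iA^i=(W^i)^\top(\Sigma^i)^{-1}.
\]
Given $\sbb$, the views are independent and Gaussian. Hence $\xb$ has the density
\[
p(\xb)\;\propto\;\EE_{\sbb}\exp\Big(-\frac12\sum_{i=1}^m
(W^i\xb^i-\sbb)^\top(\Sigma^i)^{-1}(W^i\xb^i-\sbb)\Big).
\]
Once the squares are expanded, the expectation factorizes over the independent sources:
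\begin{equation}
\label{eq:likelihood}
\log p(\xb)=\mathrm{const}-\frac12\sum_{i=1}^m(\xb^i)^\top K^i\xb^i
+\sum_{j=1}^k f_j(u_j),
\qquad \ub=\sum_{i=1}^m(B^i)^\top\xb^i,
\end{equation}
where
\[
f_j(t)=\log\EE\exp\big(ts_j-\tau_js_j^2/2\big),\qquad
\tau_j=\sum_{i=1}^m 1/\Sigma^i_j>0 .
\]
Every $t$-derivative of $\exp(ts-\tau_js^2/2)$ is bounded for $s\in\RR$ and $t$ in a
bounded set. So $f_j$ is smooth on $\RR$, whatever the law of $s_j$.

\subsection{The Hessian with respect to the data}
Let $v_j$ be the second derivative of $f_j$. By~\eqref{eq:likelihood}, the $(i,r)$ block
of the Hessian of $\log p$ is
\begin{equation}
\label{eq:hessian}
\frac{\partial^2\log p(\xb)}{\partial\xb^i\,\partial(\xb^r)^\top}
=B^i\,V(\xb)\,(B^r)^\top-1_{i=r}K^i,
\qquad V(\xb)=\diag\big(v_1(u_1),\dots,v_k(u_k)\big).
\end{equation}
Non-Gaussianity enters only through the following standard fact, which we prove in
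appendix~\ref{app:lemma}.

\begin{lemma}[Constant curvature]
\label{lem:curvature}
If $v_j$ is constant, then $s_j$ is Gaussian.
\end{lemma}

We can therefore move $\xb$ so that a single entry of $V(\xb)$ changes.
The Hessian then changes by a matrix of rank one, which reveals the $j$-th columns of
$B^1,\dots,B^m$ up to a common factor.
After that, the blocks with $i\neq r$ give $V$ and the blocks with $i=r$ give $K^i$.
Appendix~\ref{app:identifiability} carries out these two steps.

\subsection{Gaussian sources}
With a third view, formula~\eqref{eq:hessian} also handles Gaussian sources.
The proof of the next proposition is in appendix~\ref{app:gaussian}. It plays no part
in the proof of Proposition~\ref{prop:identifiability}.

\begin{proposition}[Identifiability under noise diversity]
\label{prop:gaussian}
If $m\ge3$, Proposition~\ref{prop:identifiability} still holds when some of the $s_j$
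are Gaussian with variances $\nu_j>0$, provided that the sequences
$(\Sigma^i_j/\nu_j)_{i=1}^m$ of these Gaussian sources are pairwise distinct.
\end{proposition}

For sources of unit variance, this result is due to
\citet[Theorem~1]{richard2021shica}.

\section{Related work}
Identifiability proofs for these models follow two main approaches.

The first quotes characterizations of the Gaussian law.
\citet{richard2021avica}, extending the result for MultiView ICA \citep{richard2020},
apply Theorem~11 of \citet{comon1994} to each view and obtain one matrix $P^i$ per view.
To equate the $P^i$, and again to identify the noise, they use that a non-trivial
combination of independent non-Gaussian variables is not Gaussian.
\citet{pandeva2023} build on a theorem of \citet{kagan1973} to treat a model with shared
and individual sources, assuming unit source variances and isotropic noise in each view.
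\citet{forre2026} gives a complete account of this machinery, which involves logarithms
of characteristic functions, Fr\'echet's functional equation and the theorems of
Marcinkiewicz and Cram\'er.
It reaches noiseless models, which our argument does not, but AVICA needs none of it.

The second approach, to which ours belongs, differentiates twice.
It goes back to \citet{lin1997} and \citet{theis2004}, and uses that the log-density of
a vector with independent entries has a diagonal Hessian.
\citet[Section~3.2]{hyvarinen2023} give a short version for sources with finite
variances and smooth log-densities, by whitening and uniqueness of an eigendecomposition.
These are single-view results.
Used in place of Comon's theorem, they would supply the first of the three stages of the
original proof and leave the other two.
With the joint Hessian, the subtraction that separates the sources also aligns the
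views, and the noise follows by comparing two blocks.
There is no whitening and no eigendecomposition.

The closest multiview argument that we know is that of \citet{podosinnikova2016}.
Following \citet{yeredor2000}, who evaluates Hessians of the log-characteristic function
at several points, they use cross-view blocks of the same shape as the case $i\ne r$
of~\eqref{eq:hessian}.
Their theorem allows non-Gaussian noise and identifies two loading matrices up to scaling
and joint permutation.
However, it assumes finite covariances and makes no statement about the noise.
We use the density instead, because Gaussian noise makes it smooth and positive
everywhere, whereas a characteristic function may vanish or fail to be differentiable.

Lastly, $V(\xb)$ is the covariance of $\sbb$ given $\xb$, so~\eqref{eq:hessian} is a form
of the identity of \citet{hatsell1971}, also called the second-order Tweedie formula.

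\section*{Conclusion}
We derived the identifiability of AVICA from the Hessian of its log-likelihood, for
arbitrary non-Gaussian sources and any number $m\ge2$ of views.
The Gaussian noise is what keeps the proof short.
It provides all the regularity, and the quadratic term that it adds to the
log-likelihood has a constant, block-diagonal Hessian.
That term can thus be removed by changing the point, and recovered by changing the block.

\appendix

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:curvature}}
\label{app:lemma}
Take $z\sim\mathcal N(0,1/\tau_j)$ independent of $s_j$. The density of $s_j+z$ at $y$ is
proportional to
\[
\EE\exp\big(-\tau_j(y-s_j)^2/2\big)=\exp\big(f_j(\tau_jy)-\tau_jy^2/2\big).
\]
If $v_j$ is constant, the exponent on the right is a polynomial of degree at most two, so
$s_j+z$ is Gaussian.
Dividing its characteristic function by that of $z$ gives
$\EE\,e^{\mathrm i\omega s_j}=e^{\mathrm ia\omega-b\omega^2/2}$ with $a,b$ real.
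The left side is bounded, so $b\ge0$ and $s_j\sim\mathcal N(a,b)$. \qed

\subsection{Proof of Proposition~\ref{prop:identifiability}}
\label{app:identifiability}
The two models give continuous densities of the same law. These densities coincide
everywhere, and so do the Hessians~\eqref{eq:hessian}.
Define the invertible matrices $M^i=(B'^i)^{-1}B^i$.
Equating the $(i,r)$ blocks, and multiplying by $(B'^i)^{-1}$ on the left and by
$(B'^r)^{-\top}$ on the right, we get for all $\xb$, $i$ and $r$
\begin{equation}
\label{eq:key}
M^i\,V(\xb)\,(M^r)^\top-V'(\xb)=1_{i=r}\,(B'^i)^{-1}(K^i-K'^i)(B'^i)^{-\top}.
\end{equation}

\paragraph{Comparing two points}
Fix $j$. By Lemma~\ref{lem:curvature}, there is a $t$ with $\gamma=v_j(t)-v_j(0)\ne0$.
Since $B^1$ is invertible, we can choose $\xb$ such that $\ub=t\eb_j$, and then
$V(\xb)-V(0)=\gamma\,\eb_j\eb_j^\top$.
Let $\cb^i\neq0$ be the $j$-th column of $M^i$.
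Subtracting~\eqref{eq:key} at $0$ from~\eqref{eq:key} at $\xb$ leaves
\[
\gamma\,\cb^i(\cb^r)^\top=V'(\xb)-V'(0)\qquad\text{for all } i,r.
\]
The right side is diagonal, so the case $i=r=1$ shows that $\cb^1$ has a single non-zero
entry.
It does not depend on $i$, so $\cb^i(\cb^1)^\top=\cb^1(\cb^1)^\top$, that is,
$\cb^i=\cb^1$.
As $j$ was arbitrary, all the $M^i$ equal one invertible matrix $M$ with a single non-zero
entry per column.
Thus $M$ and $P=M^{-1}$ are scale and permutation matrices.

\paragraph{Comparing two blocks}
The left side of~\eqref{eq:key} now does not depend on $(i,r)$.
It vanishes for $(i,r)=(1,2)$, hence also for $r=i$, and so $K^i=K'^i$.
Then $B^i=B'^iM$ reads $K^iA^i=K^iA'^iM$, which gives $A'^i=A^iP$. Finally,
\[
A^i\Sigma^i(A^i)^\top=(K^i)^{-1}=(K'^i)^{-1}=A^iP\,\Sigma'^iP^\top(A^i)^\top,
\]
and therefore $\Sigma^i=P\,\Sigma'^iP^\top$. \qed

\subsection{Proof of Proposition~\ref{prop:gaussian}}
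\label{app:gaussian}
Identity~\eqref{eq:key} holds for all source laws.
The number $v_j(t)$ is the variance of $s_j$ after its law is reweighted by
$\exp(ts-\tau_js^2/2)$ and normalized. No source is constant, so $V=V(\xb)$ is invertible.
Given $i\ne r$, pick a third view $l$.
Then $M^iV(M^l)^\top=V'=M^rV(M^l)^\top$ by~\eqref{eq:key}, so all the $M^i$ equal one
invertible matrix $M$.
The comparison of two blocks above uses nothing more, and gives $A'^i=A^iP$ and
$\Sigma'^i=M\Sigma^iM^\top$ with $P=M^{-1}$.

It remains to show that no row of $M$ has two non-zero entries. Since $V'=MVM^\top$,
\[
V'(\Sigma'^i)^{-1}M=M\,V(\Sigma^i)^{-1}.
\]
Suppose that $M_{aj}$ and $M_{ah}$ are non-zero, with $j\neq h$. The entries $(a,j)$ and
$(a,h)$ of this equation give
\begin{equation}
\label{eq:ratio}
v_j(u_j)/\Sigma^i_j=v_h(u_h)/\Sigma^i_h
\qquad\text{for all } i \text{ and all } \ub\in\RR^k .
\end{equation}
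So $v_j$ and $v_h$ are constant, and both sources are Gaussian by
Lemma~\ref{lem:curvature}.
For a Gaussian source $v_j=(\tau_j+1/\nu_j)^{-1}$, that is, $v_j/\nu_j=1-\tau_jv_j$.
Summing~\eqref{eq:ratio} over $i$ gives $\tau_jv_j=\tau_hv_h$, hence
$v_j/\nu_j=v_h/\nu_h$.
Dividing this by~\eqref{eq:ratio}, we obtain $\Sigma^i_j/\nu_j=\Sigma^i_h/\nu_h$ for all
$i$, contrary to the assumption. \qed

\section{The hypotheses of Proposition~\ref{prop:identifiability}}
\label{app:hypotheses}

\paragraph{Two views}
Let $m=1$ and $0<\varepsilon<\min_j\Sigma^1_j$.
Moving an independent $\mathcal N(0,\varepsilon I)$ term from the noise to the sources
gives a second representation with $A'^1=A^1$ and $\Sigma'^1=\Sigma^1-\varepsilon I$, so
the claim on the noise fails.
The claim on the mixing matrix survives: the comparison of two points still applies, and
$B^1=B'^1M$ rearranges to $A'^1=A^1\,\Sigma^1M^\top(\Sigma'^1)^{-1}$.

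\paragraph{Non-Gaussian sources}
If $k\ge2$, $\sbb\sim\mathcal N(0,I)$ and all $\Sigma^i=I$, then $A'^i=A^iR$ and
$\Sigma'^i=I$ give the same law for every rotation $R$.

\paragraph{Non-degeneracy}
In \citet{richard2021avica}, the sources have a density, the $A^i$ are invertible and the
$\Sigma'^i$ are positive. The other non-degeneracy conditions of
model~\eqref{eq:model} then hold automatically.
Each $\xb^i$ has a density and lies in the range of $A'^i$, so $A'^i$ is invertible.
The second representation therefore gives $\xb$ a joint density.
Their variances are written $\Sigma^i_j=\sigma_j^2/(m(\lambda^i_j)^2)$, and $\sigma_j=0$
is impossible because it would confine $\xb$ to the hyperplane
$(W^1\xb^1)_j=(W^2\xb^2)_j$.

\end{document}
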